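# On the Cost of Mass Preservation in Nearest Neighbour Intensity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider non-negative intensity estimators that use only the relative positions of the $k$ points nearest to the location of interest, and whose integral over $\mathbb R^d$ equals the number of points. For a stationary Poisson process of intensity $\lambda$, the least variance of such estimators exceeds the bound $\lambda^2/(k-2)$ that follows from unbiasedness. We determine the order of the excess in every dimension. On the line it is asymptotic to $\lambda^2k^{-2}\log k$, so that mass preservation costs about $\log k$ of the $k$ neighbours. In each dimension $d\ge2$ it is of exact order $\lambda^2k^{-2}$, and the cost is a bounded number of neighbours.

## 1 Introduction

Let $\varphi\subset\mathbb R^d$ be a locally finite point pattern with at least $k\ge3$ points. For a location $x_0$, let $u_1,\dots,u_k$ be the vectors from $x_0$ to the $k$ nearest points of $\varphi$, in order of increasing length. Ties occur only for a Lebesgue null set of locations, which we ignore. With $\omega_d$ the volume of the unit ball, write

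$$r_j=\|u_j\|,\qquad e_j=u_j/r_j,\qquad T_j=\omega_dr_j^d,\qquad T=T_k,\qquad n=k-1 .$$

A *$k$-neighbour estimator* of the intensity function has the form $\hat\lambda(x_0)=F(u_1,\dots,u_k)$ for a Borel function $F\ge0$. We call it *mass preserving* if

$$\int_{\mathbb R^d}\hat\lambda(x_0)\,dx_0=\#\varphi \tag{1}$$

for every finite pattern with at least $k$ points.

Van Lieshout (2012) organised intensity estimation around this property. She modified the Berman–Diggle kernel estimator so that it preserves mass, and computed the Poisson variance of the Delaunay tessellation field estimator of Schaap and Van de Weygaert (2000); see also Van Lieshout (2009). She compared estimators by the number of points that they use. She also noted that the nearest neighbour estimator does not preserve mass, but did not modify it.

That estimator goes back to Loftsgaarden and Quesenberry (1965), and its integral over $\mathbb R^d$ is infinite (Silverman 1986). For a stationary Poisson process, its version

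$$L=n/T$$

is the classical minimum variance unbiased estimator based on $k$ neighbours, with variance $\lambda^2/(k-2)$; cf. Pollard (1971). Variable kernel estimators (Breiman et al. 1977) and tessellation estimators (Ord 1978; Marchetti et al. 2023) can preserve mass, but their value at $x_0$ is not determined by a fixed number of neighbours of $x_0$.

We ask how close a mass preserving $k$-neighbour estimator can come to the variance of $L$. We know of no earlier lower bound beyond $\lambda^2/(k-2)$. We show that this bound is never attained, find the order of the gap in every dimension, and find its leading constant on the line.

Section 2 gives two ways of constructing mass preserving estimators. Section 3 derives identities that all of them satisfy. The main theorem is stated in Section 4 and proved in the Appendix, and Section 5 discusses its scope.

## 2 Mass Preserving Nearest Neighbour Estimation

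The first construction normalises the weight of a point along each ray from that point. Marchetti et al. (2023) use radial normalisation of this kind within Voronoi cells.

**Lemma 1** *Let $H:[0,\infty)^k\to(0,1]$ be continuously differentiable and non-increasing in each argument, with $H(0)=1$ and $H(a)\to0$ as $a_k\to\infty$. For $x\in\varphi$, put $u=x-x_0$, $t=\omega_d\|u\|^d$, $a_j=(T_j/t-1)_+$ and*

$$g(x_0;x)=\sum_{j\le k:\,T_j>t}-\partial_jH(a)\,\frac{T_j}{t^2}\Big(1-\frac{\langle u,u_j\rangle}{r_j^2}\Big).$$

*Then $\sum_{x\in\varphi}g(x_0;x)$ is a mass preserving $k$-neighbour estimator.*

*Proof* Clearly $g\ge0$, and $g=0$ unless $x$ is one of the $k-1$ points nearest to $x_0$. Each $r_j$ is a 1-Lipschitz function of $x_0$ with gradient $-e_j$. Hence, along almost every ray $x_0=x+\tau e$ with $\|e\|=1$,

$$\frac{\partial}{\partial\tau}\frac{T_j}{t}=-\frac d\tau\,\frac{T_j}t\Big(1-\frac{\langle u,u_j\rangle}{r_j^2}\Big),\qquad \frac{\partial}{\partial\tau}H(a)=d\,\omega_d\tau^{d-1}g$$

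almost everywhere. Since $r_k(x)>0$, we have $H(a)\to0$ as $\tau\to0$. Since $r_j\le\tau+r_k(x)$, we have $H(a)\to1$ as $\tau\to\infty$. Polar coordinates now give $\int g(x_0;x)\,dx_0=1$. ∎

The simplest choice, $H(a)=1/(1+a_k)$, gives

$$\hat\lambda_0=\frac1T\sum_{i<k}\Big(1-\frac{\langle u_i,u_k\rangle}{r_k^2}\Big).$$

This estimator is inefficient because it relies heavily on the single direction $e_k$. To spread the dependence over all directions, take $H(a)=h^{-1}(a_1+\dots+a_k)$, where

$$h(p)=\frac{1-p}{p}\Big(1+\frac n2(1-p)\Big),\qquad h_1(p):=-p^2h'(p)=1+\frac n2(1-p^2),\qquad 0<p\le1 .$$

With $t_j=T_j/T$, set

$$\Psi(t)=h^{-1}\Big(\sum_{j\le k}(t_j/t-1)_+\Big),\qquad q(t)=\frac{\Psi(t)^2}{t^2\,h_1(\Psi(t))}.$$

Lemma 1 then gives the mass preserving estimator

$$\hat\lambda_h=\frac1T\sum_{i<j\le k}q(t_i)\,t_j\Big(1-\frac{\langle u_i,u_j\rangle}{r_j^2}\Big). \tag{2}$$

For a stationary Poisson process, $h(t)$ is the mean of the sum that defines $\Psi(t)$, so $\Psi(t)$ is close to $t$.

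The second construction corrects a given estimator. Call a vector field $v(x_0)$ a *flux* if it is a function of $u_1,\dots,u_k$, is locally Lipschitz in $x_0$ for every pattern, and has compact support for every finite pattern. Its divergence is again a function of $u_1,\dots,u_k$, and integrates to zero for finite patterns. Thus $\hat\lambda_h-\operatorname{div}v$ is a mass preserving $k$-neighbour estimator provided that it is non-negative. This resembles the use of divergences as control variates in Monte Carlo methods (Assaraf and Caffarel 1999).

## 3 Moment Identities

Let $\hat\lambda$ be any mass preserving $k$-neighbour estimator. For a Borel set $E$, let $\varphi_E$ consist of the points of $\varphi$ that are among the $k$ nearest to some location in $E$. Deleting all other points leaves $\hat\lambda$ unchanged on $E$. So (1) and non-negativity imply

$$\int_E\hat\lambda(x_0)\,dx_0\le\#\varphi_E . \tag{3}$$

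**Lemma 2** *Let $\Phi$ be a stationary Cox process of intensity $\lambda$ whose random intensity function lies between two positive constants. Then $\mathbb E\hat\lambda(0)=\lambda$. If $\Phi$ is a stationary Poisson process, then*

$$\operatorname{Var}\hat\lambda(0)=\frac{\lambda^2}{k-2}+\mathbb E\big(\hat\lambda(0)-L\big)^2. \tag{4}$$

*Proof* Let $A$ be a cube whose side tends to infinity. Apply (1) to $\varphi=\Phi\cap A$ on the event that it has at least $k$ points. Let $E$ be the set of locations whose closed ball of radius $r_k$, computed from $\varphi$, is not contained in $A$. Outside $E$, the patterns $\varphi$ and $\Phi$ give the same estimate. By stationarity and monotone convergence, $|A|^{-1}\mathbb E\int_{E^c}\hat\lambda\to\mathbb E\hat\lambda(0)$. By (3), it remains to show that $\mathbb E\#\varphi_E=o(|A|)$.

Suppose that $x\in\varphi_E$ is further than $R$ from $A^c$. Then $x$ lies in a ball of diameter greater than $R$ that contains only $k$ points of $\varphi$. Shrinking this ball towards $x$ gives a ball of diameter $R$ that lies in $A$, contains $x$, and holds at most $k$ points of $\Phi$. It contains one of a bounded number of cubes of the grid $x+(R/(2\sqrt d))\mathbb Z^d$. Apply the Mecke formula conditionally on the intensity function. The expected number of such $x$ is at most $\varepsilon(R)|A|$, where $\varepsilon(R)\to0$ as $R\to\infty$. The points within distance $R$ of $A^c$ contribute $o(|A|)$, and unbiasedness follows.

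For a Poisson process, $T$ is Gamma distributed with shape $k$ and rate $\lambda$, and the conditional law of $(u_1,\dots,u_k)$ given $T$ does not involve $\lambda$. Both $\hat\lambda(0)$ and $L$ are unbiased for every $\lambda$. Uniqueness of Laplace transforms gives $\mathbb E[\hat\lambda(0)\mid T]=L$, which implies (4). ∎

## 4 Minimal Variance: The Poisson Process

Let $V_d(k)$ be the infimum of $\lambda^{-2}\operatorname{Var}\hat\lambda(0)$ over all mass preserving $k$-neighbour estimators, for a stationary Poisson process on $\mathbb R^d$ with a fixed intensity $\lambda$. By rescaling, it does not depend on $\lambda$. Define $\Delta_d(k)$ by

$$V_d(k)=\frac1{k-2}+\frac{\Delta_d(k)}{(k-1)(k-2)} .$$

**Theorem 1** *There are positive constants $c$ and $C$, depending only on $d$, such that for all $k\ge3$,*

$$\log k-C\le\Delta_1(k)\le\log k+C\sqrt{\log k},$$

$$c\le\Delta_d(k)\le C\qquad\text{if } d\ge2 .$$

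*Also $\Delta_1(k)\ge c$. The upper bounds are achieved by estimators that do not depend on $\lambda$.*

It follows that $1/V_d(k)=k-2-\Delta_d(k)+o(1)$ as $k\to\infty$. So $\Delta_d(k)$ is the effective number of neighbours lost by insisting on mass preservation. The lower bounds assume neither smoothness nor rotation or scale equivariance, and they apply to estimators tuned to the true $\lambda$.

For comparison, $T\hat\lambda_0-n$ has variance $n/(d+2)$ and is independent of $T$. Hence $\hat\lambda_0$ has variance $\lambda^2(d+3)/((d+2)(k-2))$, and it wastes a fixed fraction of the neighbours. The explicit estimator (2) loses $O(\log k)$ neighbours in every dimension, by Lemma 3 below. A flux correction is then needed to obtain the upper bounds in the theorem.

On the line, the Delaunay estimator uses two points on each side of $x_0$ and has variance $2(2-\pi^2/6)\lambda^2\approx0.71\lambda^2$ (Van Lieshout 2012). For the four nearest points, $\hat\lambda_0$ and inequality (6) below give $0.506<V_1(4)\le2/3$.

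The difference between the dimensions has a geometric explanation. The logarithm comes from pairs of neighbours near the boundary of the ball of radius $r_k$, with equal contributions from all dyadic depths. A flux can move the contribution of a pair towards the midpoint of that pair. This takes both points deeper into the ball, unless they lie in opposite directions from $x_0$. Opposite directions have positive probability only on the line.

## 5 Discussion

Mass preservation has a strictly positive cost for every $k\ge3$, but it does not affect the leading term of the Poisson variance as $k\to\infty$. Theorem 1 concerns stationary Poisson processes and estimators defined on the whole space. It does not address edge correction, or bias under a varying intensity. For $d\ge2$ we determine the order of $\Delta_d(k)$, but not whether it converges. The flux corrections act only for large $k$, so (2) is the more practical estimator.

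## Appendix: Proof of Theorem 1

Take $\lambda=1$ and, unless stated otherwise, $x_0=0$. Constants $c,C>0$ depend only on $d$ and may change from line to line. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms of random variables. Put $z_i=u_i/r_k$. Up to their order, $z_1,\dots,z_n$ are independent with the uniform law $U$ on the unit ball, and they are independent of $T$ and $e_k$.

Both lower bounds use second order scores, in the manner of Bhattacharyya (1946). In proving them we may assume that $\hat\lambda$ has finite variance.

### A.1 A lower bound in every dimension

Let $f(x)=\cos(\langle\xi,x\rangle+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi)$. For $|\varepsilon|\le1/4$, the Cox process driven by $1+\varepsilon f$ is stationary with unit intensity. Given $\vartheta$, the density of $(u_1,\dots,u_k)$ with respect to its law at $\varepsilon=0$ is

$$\prod_{i\le k}\big(1+\varepsilon f(u_i)\big)\exp\Big(-\varepsilon\int_{\|x\|\le r_k}f(x)\,dx\Big).$$

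This density and its first two derivatives in $\varepsilon$ are bounded by a multiple of $(1+T)^2e^{T/4}$, which is square integrable. By Lemma 2, the mean of $\hat\lambda$ does not depend on $\varepsilon$.

Let $\sigma$ be $\sum_{i\le k}\delta_{u_i}$ minus Lebesgue measure on $\{\|x\|\le r_k\}$. Differentiating twice at $\varepsilon=0$ and averaging over $\vartheta$ gives

$$\mathbb E\Big[\hat\lambda\Big(\iint\cos\langle\xi,x-x'\rangle\,d\sigma(x)\,d\sigma(x')-k\Big)\Big]=0 .$$

Taking the Laplacian at $\xi=0$ yields $\mathbb E[\hat\lambda S]=0$, where, with $\beta=d/(d+2)$,

$$S=\frac{\omega_d^{2/d}}2\iint\|x-x'\|^2\,d\sigma\,d\sigma=T^{2/d}\Big[(k-T)\Big(\sum_{i\le k}\|z_i\|^2-\beta T\Big)-\Big\|\sum_{i\le k}z_i\Big\|^2\Big].$$

Both $\sum\|z_i\|^2$ and $\|\sum z_i\|^2$ have mean $1+n\beta$. The moments of the Gamma distribution therefore give

$$\mathbb E[LS]=-\frac2{d+2}\,\frac{\Gamma(n+2/d)}{\Gamma(n)}\le-ck^{2/d}.$$

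Each of $k-T$, $\sum\|z_i\|^2-\beta T$ and $\|\sum z_i\|$ has $L^8$ norm $O(\sqrt k)$, so $\|S\|_2\le Ck^{1+2/d}$. Applying the Cauchy–Schwarz inequality to $\mathbb E[(\hat\lambda-L)S]=-\mathbb E[LS]$ gives $\mathbb E(\hat\lambda-L)^2\ge ck^{-2}$. By (4), $\Delta_d(k)\ge c$.

### A.2 The lower bound on the line

Let $y_0<y_1<\cdots$ have independent standard exponential gaps, and put $X_i=y_{i+1}-y_i-1$. The points $y_{i+1},\dots,y_{i+k}$ are the $k$ nearest on the interval

$$I_i=\big((y_i+y_{i+k})/2,\ (y_{i+1}+y_{i+k+1})/2\big).$$

The integral $\int_{I_i}\hat\lambda$ is a function of $X_i,\dots,X_{i+k}$, and is at most $k$ by (3). Apply (1) to $y_0,\dots,y_{N+k}$, and bound the integrals over the two outer half-lines by (3). This gives

$$\Big|\sum_{i=0}^{N-1}\int_{I_i}\hat\lambda-N\Big|\le k+1 .$$

For $1\le l<k$, multiply the bounded quantity on the left by $\sum_{j=0}^{N+k}X_jX_{j+l}$, which is centred and has $L^2$ norm $O(\sqrt N)$. Take expectations, divide by $N$ and let $N\to\infty$. We obtain

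$$\mathbb E\Big[Y_l\int_{I_0}\hat\lambda\Big]=0,\qquad Y_l=\sum_{j=0}^{k-l}X_jX_{j+l}. \tag{5}$$

On the other hand, direct integration gives

$$\int_{I_0}L=\frac n2\big[\log(y_k-y_0)+\log(y_{k+1}-y_1)-2\log(y_k-y_1)\big].$$

Suppose that $G$ is a sum of $p$ gaps, including those with indices $i\ne j$. By size biasing, $\mathbb E[X_iX_j\log G]$ is the second difference of the digamma function at $p$, namely $-1/(p(p+1))$. If either gap is missing from $G$, the expectation is zero. Hence

$$b_l:=\mathbb E\Big[Y_l\int_{I_0}L\Big]=n\Big(\frac{k-1-l}{(k-1)k}-\frac{k-l}{k(k+1)}\Big)=\frac{k-1-2l}{k(k+1)} .$$

Let $Y=\sum_{l<k}a_lY_l$. Since $|I_0|=1+(X_0+X_k)/2$ and $\mathbb EX_0^3=2$,

$$\mathbb E[\,|I_0|\,Y^2]=\sum_{l<k}a_l^2(k+3-l).$$

Moreover, $\mathbb E\int_{I_0}(\hat\lambda-L)^2=\mathbb E(\hat\lambda(0)-L)^2$, since both equal the long run spatial average of $(\hat\lambda-L)^2$. By (5) and the Cauchy–Schwarz inequality,

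$$\Big(\sum_{l<k}a_lb_l\Big)^2\le\mathbb E(\hat\lambda(0)-L)^2\sum_{l<k}a_l^2(k+3-l).$$

Choose $a_l=b_l/(k+3-l)$ and substitute $j=k-l$. By (4),

$$\Delta_1(k)\ge\frac{(k-1)(k-2)}{k^2(k+1)^2}\sum_{j=1}^{k-1}\frac{(k+1-2j)^2}{j+3}\ge\log k-C. \tag{6}$$

### A.3 Expansion of the estimator (2)

For a kernel $f(z,z')$ on the unit ball, put $\|f\|_*^2=n^2\iint f^2\,dU\,dU$ and

$$Q(f)=\sum_{\substack{i,j\le n\\ i\ne j}}f(z_i,z_j)-n\sum_{i\le n}\int\big(f(z_i,z)+f(z,z_i)\big)\,dU(z)+n^2\iint f\,dU\,dU .$$

In terms of the orthogonal decomposition $f=f_0+f_1(z)+f_2(z')+f_{12}(z,z')$ of Hoeffding (1948),

$$Q(f)=\sum_{i\ne j}f_{12}(z_i,z_j)-\sum_i(f_1+f_2)(z_i)-nf_0 .$$

Therefore

$$\mathbb EQ(f)^2\le2\|f\|_*^2. \tag{7}$$

The *depth* of $z$ is $s=n(1-\|z\|^d)$, so $z_j$ has depth $s_j=n(1-t_j)$. Let $s'$ be the depth of $z'$, let $\gamma$ be the cosine of the angle between $z$ and $z'$, and let $\nu$ be the law of $\gamma$. For functions of $(s,s',\gamma)$, the norm $\|\cdot\|_*$ is that of $L^2(ds\,ds'\,d\nu)$ over $0<s,s'<n$. Define

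$$\kappa(s,s',\gamma)=1\{0<s'<s\}\,\frac1s\Big(\frac{s'}s-\gamma\Big).$$

**Lemma 3** $\ \|T\hat\lambda_h-n-Q(\kappa1\{s\ge1\})\|_2\le C$.

*Proof* For $0<t<1$, put $s=n(1-t)$ and $\delta=(1+s)^{-1/2}+s/n$. Write $\mathcal O(a)$ for a random variable whose $L^p$ norm is at most $C_pa$ for every finite $p$, uniformly in $n$ and $t$. Let $B(t)=\sum_{j\le k}t_j1\{t_j>t\}$ and $\psi=qB$. Then $\psi=\Psi'$ almost everywhere, so $\int_0^1\psi\,dt=1$. By (2),

$$T\hat\lambda_h=\sum_{i\le n}\psi(t_i)-\sum_{i<j\le k}q(t_i)\,t_i^{1/d}t_j^{1-1/d}\langle e_i,e_j\rangle. \tag{8}$$

*Linearisation.* Consider

$$G_1=\frac{h(\Psi(t))}{h(t)}=\frac{1+\sum_{j\le n}(1-s_j/s)_+}{1+s/2},\qquad G_2=\frac{B(t)}{h_1(t)}=\frac{1+\sum_{j\le n}t_j1\{s_j<s\}}{1+s(1+t)/2}.$$

In each ratio the summands are, up to order, independent with values in $[0,1]$, and the denominator is the mean of the numerator. Rosenthal's inequality gives $G_i=1+\mathcal O((1+s)^{-1/2})$. The same holds for $G_i^{-1}$, because $G_i\ge1/(1+s)$ and $\mathbb P(G_i<1/2)\le e^{-cs}$.

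In the variable $x=\log((1-p)/p)$,

$$\frac{d\log h}{dx}=1+\frac{np(1-p)}{2+n(1-p)}\in[1,2],\qquad \frac{d\log(p^2/h_1)}{dx}=-2(1-p)-\frac{np^2(1-p)}{h_1(p)}\in[-3,0].$$

At $p=t$ these equal $2+O(\delta)$ and $-1+O(\delta)$. Their derivatives in $x$ are bounded uniformly in $n$ and $p$. Now $h_1(t)q(t)$ is the ratio of the values of $p^2/h_1(p)$ at $\Psi(t)$ and at $t$. Hence, for every pattern,

$$|\log(h_1(t)q(t))|\le3|\log G_1|, \tag{9}$$

and Taylor's formula gives

$$h_1(t)q(t)=1-\tfrac12(G_1-1)+\mathcal O\big(\delta(1+s)^{-1/2}\big). \tag{10}$$

We obtain $\psi(t)$ by multiplying (10) by $G_2$. For $s\ge1$, the variable $(G_2-1)-\frac12(G_1-1)$ is the centred sum over $j\le n$ of

$$1\{s_j<s\}\Big(\frac{t_j}{h_1(t)}-\frac{1-s_j/s}{2+s}\Big)=1\{s_j<s\}\Big(\frac{s_j}{s^2}+O(\delta/s)\Big).$$

Therefore $\psi=1+\ell+\phi$, where

$$\ell(t)=1\{s\ge1\}\Big(\sum_{j\le n:\,s_j<s}\frac{s_j}{s^2}-\frac12\Big),\qquad \phi(t)=\mathcal O\big(\delta(1+s)^{-1/2}\big).$$

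*The first sum in (8).* Let $N(t)=\#\{j\le n:t_j\le t\}$. Since $\int_0^1\psi\,dt=1$,

$$\sum_{i\le n}\psi(t_i)-n=\int_0^1(\ell+\phi)\,(dN-n\,dt).$$

The contribution of $\ell$ is exactly $Q(1\{s\ge1,\,s'<s\}\,s'/s^2)$.

Let $t$ decrease from one to zero. Then $\phi(t)$ is predictable, since it depends only on the points $t_j>t$, and the points have stochastic intensity $N(t)/t$. By the martingale isometry, the contribution of $\phi$ has $L^2$ norm at most

$$\Big(\int_0^1\|\phi\|_4^2\,\|N(t)/t\|_2\,dt\Big)^{1/2}+\int_0^1\|\phi\|_4\,\|N(t)/t-n\|_4\,dt .$$

Binomial moments give $\|N(t)/t-n\|_4\le C(1+s)^{1/2}t^{-3/4}$. As $\delta\le2$, the second term is bounded. So is the first, because

$$\int_0^1\frac{\delta^2}{1+s}\,\|N(t)/t\|_2\,dt\le\int_0^n\frac{\delta^2}{1+s}\,ds+C\le C. \tag{11}$$

*The second sum in (8).* As $\gamma$ has mean zero,

$$Q\big(1\{s\ge1,\,s'<s\}\,\gamma/s\big)=\sum_{i<j\le n}\frac{1\{s_i\ge1\}}{s_i}\langle e_i,e_j\rangle .$$

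The inner products are centred and uncorrelated, have variance $1/d$, and are independent of the radii. So the mean squared difference between this sum and the second sum in (8) is $d^{-1}\mathbb E\sum_{i\le n}\Theta(t_i)$, where

$$\Theta(t)=q(t)^2t^{2/d}+\sum_{j\le n:\,t_j>t}\Big(q(t)\,t^{1/d}t_j^{1-1/d}-\frac{1\{s\ge1\}}s\Big)^2 .$$

There are $\mathcal O(1+s)$ terms, and $1-s/n\le t^{1/d}t_j^{1-1/d}\le1$. By (10), $\Theta(t)=\mathcal O(\delta^2/(1+s))$. Since $\Theta$ is predictable, $\mathbb E\sum_i\Theta(t_i)=\int_0^1\mathbb E[\Theta(t)N(t)/t]\,dt$, which is bounded by (11). ∎

### A.4 Removing the quadratic term by fluxes

The part of the quadratic term that will remain has kernel

$$\kappa_*=\frac{1\{s>0,\ s'>0,\ \gamma=-1\}}{s+s'}.$$

It vanishes almost everywhere when $d\ge2$. Put $\kappa_0=(\kappa-\kappa_*)1\{1\le s+s'<2\}$. For a pair $W=(W_1,W_2)$ of functions of $(s,s',\gamma)$, put

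$$\mathcal DW=\partial_s(W_1+\gamma W_2)+\partial_{s'}(\gamma W_1+W_2).$$

When $d=1$, the variable $\gamma$ takes only the values $\pm1$, and no derivatives in $\gamma$ are taken below.

**Lemma 4** *There is a constant $K=K(d)$ with the following property. For each $0<\eta<1/4$ there is a smooth $W$ that vanishes unless $\eta\le s,s'\le\eta^{-K}$, has $C^2$ norm at most $\eta^{-K}$, and satisfies*

$$\int W\,ds=\int W\,ds'=0,\qquad \|\mathcal DW-\kappa_0\|_{L^2(ds\,ds'\,d\nu)}\le C\eta^{1/4}.$$

*Proof* Let $\zeta(\gamma)=\zeta_0((1+\gamma)/\eta)$, where $\zeta_0$ is a fixed smooth function that increases from zero to one on $[1,2]$. Start with

$$W_1=W_2=\frac{\zeta(\gamma)}{1+\gamma}\int_0^{1/\eta}(1-\eta\tau)\,\kappa_0(s-\tau,s'-\tau,\gamma)\,d\tau .$$

In the sense of distributions on $\mathbb R^2$,

$$\mathcal DW=\zeta\kappa_0-\zeta\eta\int_0^{1/\eta}\kappa_0(s-\tau,s'-\tau,\gamma)\,d\tau .$$

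The last term is $O(\eta)$ on a set of area $O(1/\eta)$, so its norm is $O(\eta^{1/2})$. If $d\ge2$, then $\nu([-1,-1+2\eta])\le C\eta^{1/2}$, and $(1-\zeta)\kappa_0$ has norm $O(\eta^{1/4})$.

If $d=1$, redefine $W$ at $\gamma=-1$ by

$$W_1=\int_0^\infty\kappa_0(s-\tau,s'+\tau,-1)\,d\tau,\qquad W_2=0 .$$

Then $\mathcal DW=\kappa_0$ at $\gamma=-1$. On each line $s+s'=a>0$,

$$\int\kappa(s,a-s,-1)\,ds=\int_{a/2}^a\frac a{s^2}\,ds=1=\int\kappa_*(s,a-s,-1)\,ds .$$

So $W_1$ is supported in $[0,2]^2$.

In every dimension, now convolve $W$ in $(s,s')$ with a fixed smooth probability density rescaled to $[\eta,2\eta]^2$. Convolution commutes with $\mathcal D$. It changes $\kappa_0$ by $O(\eta^{1/2})$ in norm, since $\kappa_0$ is bounded and piecewise Lipschitz, with jumps on finitely many segments. The result is supported in $[\eta,3/\eta]^2$, and its $C^2$ norm is at most a fixed power of $1/\eta$.

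Finally, let $f_R$ be a fixed smooth probability density rescaled to $[R,2R]$. Put $PW=f_R(s)\int W\,ds$ and $P'W=f_R(s')\int W\,ds'$, and replace $W$ by $(I-P)(I-P')W$. Both marginals then vanish. The change in $\mathcal DW$ has norm at most $R^{-1/2}$ times a fixed power of $1/\eta$. Taking $R$ to be a sufficiently high power of $1/\eta$ completes the proof. ∎

**Lemma 5** *There are constants $\alpha>0$ and $m_0$, depending only on $d$, with the following property. Let $m$ be an integer with $M:=\min(m,n/m)\ge m_0$. Then there is a flux $v_m$ such that $T\operatorname{div}v_m$ is scale invariant and:*

*(a) for every pattern, $|T\operatorname{div}v_m|\le CmM^{1/16}$, and $\operatorname{div}v_m=0$ unless*

$$t_{\lceil n/4\rceil}\le0.3,\qquad t_{\lceil n/2\rceil}\ge0.4\,; \tag{12}$$

*(b) for the Poisson process,*

$$\big\|T\operatorname{div}v_m-Q\big((\kappa-\kappa_*)1\{m\le s+s'<2m\}\big)\big\|_2\le CM^{-\alpha}.$$

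*Proof* Take $W$ from Lemma 4 with $\eta=M^{-4\alpha}$. Put

$$R=\eta^{-K},\qquad J=\lceil24mR\rceil,\qquad \mu=\lceil\sqrt m\,\rceil .$$

Below, $\Lambda$ denotes a constant times a power of $1/\eta$, both depending only on $d$, and it may change from line to line. Only finitely many such factors occur. We can therefore fix $\alpha\le1/16$ so small that each is at most $CM^{1/16}$. We then choose $m_0$ so large that $\eta<1/4$ and $J\le n/4$.

*Construction.* With $W$ evaluated at $(s/m,s'/m,\gamma)$, define the smooth vector kernels

$$w(z,z')=\frac1{nd}\Big(W_1\frac z{\|z\|}+W_2\frac{z'}{\|z'\|}\Big),\qquad w_\rho(z,z')=\rho^{1-d}w(z/\rho,z'/\rho).$$

For $1/2\le\rho\le1$, the derivatives of $w_\rho$ of order $l\le2$ in $(z,z',\rho)$ are bounded by

$$\Lambda n^{-1}(n/m)^l. \tag{13}$$

We use the averaged radius $\bar r=\mu^{-1}\sum_{k-\mu<j\le k}r_j$. Writing $[x]=\min(1,x_+)$, let

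$$\chi=\Big[2-\frac{s_{k-m}}{2m}\Big]\Big[\frac{4s_{k-J}}J-1\Big]\big[50(0.3-t_{\lceil n/4\rceil})\big]\big[50(t_{\lceil n/2\rceil}-0.4)\big],$$

and set

$$v_m=\frac\chi{\omega_d}\sum_{\substack{i,j\le n\\ i\ne j}}w_{\bar r}(u_i,u_j).$$

Since $0<\bar r\le r_k$, extending the sum to all pairs of distinct points of $\varphi$ does not change it. Thus $v_m$ is locally Lipschitz in $x_0$. For finite $\varphi$, all $t_j$ tend to one as $\|x_0\|\to\infty$, so $\chi$ has compact support. Hence $v_m$ is a flux.

Scale invariance of $T\operatorname{div}v_m$ is immediate, so we may assume that $r_k=1$ at the location considered. With $D=-(\operatorname{div}_z+\operatorname{div}_{z'})$,

$$T\operatorname{div}v_m=\sum_{i\ne j}\Big(\chi Dw_\rho+\chi\langle\nabla\bar r,\partial_\rho w_\rho\rangle+\langle\nabla\chi,w_\rho\rangle\Big)(z_i,z_j)\,\Big|_{\rho=\bar r}. \tag{14}$$

*Proof of (a).* The divergence vanishes unless (12) holds, $s_{k-m}\le4m$ and $s_{k-J}\ge J/4$. In that case $\bar r^{\,d}\ge1-4m/n$. Every point contributing to (14) then has depth at most $4m+mR<J/4$, so at most $J$ points contribute. Also $\|\nabla\bar r\|\le1$ and $\|\nabla t_j\|\le2d$, whence $\|\nabla\chi\|\le Cn/m$. By (13), the sum (14) is at most $\Lambda J^2/m\le\Lambda m$ in absolute value.

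*Proof of (b).* Both marginals of $W$ vanish, so $\int w_\rho\,dz=\int w_\rho\,dz'=0$. The kernel $Dw_\rho$ and the derivatives of both kernels in $\rho$ inherit this property. For all these kernels with $\rho\le1$, the sum over $i\ne j$ therefore equals $Q$, applied componentwise.

Let $\Omega$ be the event that

- all four arguments of $[\,\cdot\,]$ in $\chi$ exceed one,
- $s_{k-\mu}\le2\mu$, and
- $\|\nabla\bar r\|\le\mu^{-1/4}$.

The variable $s_{k-j}$ is the $j$th smallest of $n$ independent uniform variables on $(0,n)$, and $-\nabla\bar r$ is the mean of $\mu$ independent uniform unit vectors. The Chernoff and Hoeffding inequalities give $\mathbb P(\Omega^c)\le C\exp(-cm^{1/4})$.

On $\Omega$ we have $\chi=1$, $\nabla\chi=0$ and $\bar r\in I=[1-2\mu/n,1]$. By (14), $|T\operatorname{div}v_m-Q(Dw)|$ is then at most

$$\int_I|Q(\partial_\rho Dw_\rho)|\,d\rho+\mu^{-1/4}\Big(\big\|Q(\partial_\rho w_\rho|_{\rho=1})\big\|+\int_I\big\|Q(\partial^2_\rho w_\rho)\big\|\,d\rho\Big).$$

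The supports of these kernels have measure at most $(mR)^2$ under $n^2U\otimes U$. By (7) and (13), the last expression has $L^2$ norm at most $\Lambda(\mu/m+\mu^{-1/4})\le\Lambda m^{-1/8}$.

Both $T\operatorname{div}v_m$ and $Q(Dw)$ have $L^4$ norm at most $\Lambda m$. For the first this follows from (a). For the second, use (13) and the binomial law of the number of points of depth at most $mR$. Hölder's inequality on $\Omega^c$ now gives

$$\|T\operatorname{div}v_m-Q(Dw)\|_2\le\Lambda m^{-1/8}.$$

Finally, $\nabla_zs=-nd\|z\|^{d-2}z$, and $\|z\|,\|z'\|=1+O(mR/n)$ on the support of $w$. Derivatives of the directions and of $\gamma$ are bounded there. So on that support

$$Dw=m^{-1}(\mathcal DW)(s/m,s'/m,\gamma)+O(\Lambda/n).$$

By homogeneity, the kernel in (b) is $m^{-1}\kappa_0(s/m,s'/m,\gamma)$. By Lemma 4, its distance from $Dw$ in $\|\cdot\|_*$ is at most $C\eta^{1/4}+\Lambda m/n$. With (7), the total error is at most

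$$C\eta^{1/4}+\Lambda(m/n+m^{-1/8})\le CM^{-\alpha}.\qquad∎$$

### A.5 The upper bounds

Fix $m_1\ge\max(m_0,2)$, to be chosen below, and set

$$\hat\lambda=\hat\lambda_h-\sum_m\operatorname{div}v_m,$$

where $m$ runs over the powers of two in $[m_1,n/m_1]$. The sum may be empty. This estimator satisfies (1) and does not depend on $\lambda$.

We check that it is non-negative. If (12) fails, it equals $\hat\lambda_h$. If (12) holds and $i\le\lceil n/4\rceil$, then $G_1$, evaluated at $t=t_i$, lies between two positive constants. By (9), $q(t_i)\ge c/n$. For $j\ge\lceil n/2\rceil$ we also have

$$t_j\big(1-\langle u_i,u_j\rangle/r_j^2\big)\ge0.4\big(1-(3/4)^{1/d}\big).$$

All terms of (2) are non-negative, so $T\hat\lambda_h\ge cn$. By Lemma 5(a),

$$\sum_m|T\operatorname{div}v_m|\le C\sum_m m(n/m)^{1/16}\le Cn\,m_1^{-15/16}.$$

Thus $\hat\lambda\ge0$ for every pattern once $m_1$ is large enough, depending only on $d$.

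The errors in Lemma 5(b) have a bounded sum over dyadic $m$. Moreover, the kernel

$$\kappa1\{s\ge1\}-\sum_m(\kappa-\kappa_*)1\{m\le s+s'<2m\}-\kappa_*1\{1\le s+s'<n\}$$

is $O(1/(s+s'))$ and vanishes unless $s+s'\in[1,2m_1]\cup[n/m_1,2n]$. Its norm $\|\cdot\|_*$ is therefore bounded. Lemma 3 and (7) now give

$$\|T\hat\lambda-n\|_2\le\sqrt2\,\big\|\kappa_*1\{1\le s+s'<n\}\big\|_*+C=\big(2\,\nu(\{-1\})\log n\big)^{1/2}+C .$$

By scale invariance, $T\hat\lambda$ is independent of $T$. Since $\mathbb ET^{-2}=1/((k-1)(k-2))$, identity (4) shows that $\Delta_d(k)\le\|T\hat\lambda-n\|_2^2$. Finally, $\nu(\{-1\})$ equals $1/2$ for $d=1$ and zero for $d\ge2$. This proves both upper bounds and completes the proof of Theorem 1. ∎
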